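# Approximation Rates of Shallow Exponential Networks on Barron Spaces: The Exact Order in Width, Dimension and Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with $n$ complex exponential (equivalently, cosine) neurons are known to approximate the spectral Barron space $\mathscr B^s$ in $H^m$ at the rate $n^{-1/2-(s-m)/d}$. We determine the order of the worst-case $W^{m,p}$ error on the unit ball jointly in the width $n$, the dimension $d$ and the exponent $2\le p\le\infty$, for all widths above a fixed polynomial in $d$. The constants depend only on $s$ and $m$. The upper bound holds with $\ell^1$-bounded coefficients, and the lower bound holds with no restriction on the weights. In $L^2$ the order is $\min\{d,\log n\}^{-s}n^{-1/2-s/d}$ for all $n\ge2$ and all $d$, so the Monte Carlo rate improves by $(\log n)^{-s}$ uniformly in the dimension.

**Keywords:** shallow neural networks; spectral Barron spaces; dimension dependence; partial colouring; Riesz products.

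## 1. Introduction

We study how well a shallow network with exponential activation approximates a function of many variables when both the width and the dimension may grow. Write $e_\theta(x)=e^{2\pi i\theta\cdot x}$, let
$$
\Sigma_n=\Big\{\sum_{j=1}^n a_je_{\theta_j}:\ a_j\in\mathbb C,\ \theta_j\in\mathbb R^d\Big\},
$$
and let $\Sigma_{n,M}$ be the subset on which $\sum|a_j|\le M$. For a bounded domain $\Omega\subset\mathbb R^d$, the spectral Barron space $\mathscr B^s(\Omega)$ has the norm
$$
\|f\|_{\mathscr B^s(\Omega)}=\inf\Big\{\int(1+|\xi|)^s|\hat f_e(\xi)|\,d\xi:\ f_e\in L^1(\mathbb R^d),\ f_e|_\Omega=f\Big\}.
$$
Following Barron [1], we measure errors against an arbitrary Borel probability measure $\mu$ on $\Omega$. For an integer $m\ge0$, put
$$
\|h\|_{m,p,\mu}=\Big\|\Big(\sum_{|\alpha|\le m}|\partial^\alpha h|^2\Big)^{1/2}\Big\|_{L^p(\mu)} .
$$
For normalized Lebesgue measure this is $|\Omega|^{-1/2}\|h\|_{H^m(\Omega)}$ when $p=2$, and a $W^{m,\infty}(\Omega)$ norm when $p=\infty$.

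The Maurey–Jones–Barron argument [1, 7] gives the dimension-free $L^2$ rate $n^{-1/2}$. The following refinement is due to Siegel and Xu [17] for the cube. For bounded domains it is Theorem 1 of Lu and Huang [9], who denote the smoothness by $ks$.

**Theorem A.** *If $0\le m\le s$ and $f\in\mathscr B^s(\Omega)$, then for some $M\le C\|f\|_{\mathscr B^s(\Omega)}$,*
$$
\inf_{f_n\in\Sigma_{n,M}}\|f-f_n\|_{H^m(\Omega)}\le C\|f\|_{\mathscr B^s(\Omega)}\,n^{-\frac12-\frac{s-m}d},\qquad C=C(s,m,d,\Omega).
$$

For fixed $d$ the exponent is sharp [17]. The proof passes through a lattice expansion whose constant is exponential in $d$. Ma, Siegel and Xu [10] treated the uniform norm, and Cao, Guo, Huang and Liu [3, Appendix C] recently obtained a dimension-free constant in $L^2$.

**Theorem B** [10]. *For $\Omega=[0,1]^d$ and $s>0$, the uniform error on the unit ball of $\mathscr B^s(\Omega)$ is at most $C(s,d)\,n^{-1/2-s/d}\sqrt{\log n}$.*

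**Theorem C** [3]. *For $\Omega=[-1,1]^d$ with normalized Lebesgue measure and the frequency weight $1+\|\xi\|_1^s$, the $L^2$ error on the unit Barron ball is at most $C(s)\,n^{-1/2-s/d}$.*

Dimension-explicit bounds for unweighted Wiener classes appear in [12]. As long as $n\le e^d$, the factor $n^{-s/d}$ is comparable to $1$, and Theorems A–C give nothing beyond $n^{-1/2}$. Two questions follow.

**Question 1.** Does smoothness improve the rate $n^{-1/2}$ at widths that are not exponential in $d$?

**Question 2.** What is the exact order of the error as a function of $n$, $d$ and $p$ together?

Throughout, $t=s-m>0$ and $2\le p\le\infty$. The constants $c,C$, and those implied by $\asymp$, depend **only on $s$ and $m$**. Set
$$
P=\min\{p,d\},\qquad n_0=(2Pd^m)^5,\qquad 
G(u)=u^{-t}\min\Big\{p,\ d\log\Big(1+\frac{u^2}d\Big)\Big\}^{1/2},
$$
$$
L=\begin{cases}\min\{d,\log n\},&n\ge n_0,\\ 1,&n<n_0,\end{cases}
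\qquad
\ell=\begin{cases}L,&t\ge1,\\ \max\{L,\sqrt P\},&0<t<1.\end{cases}
$$
Thus $1\le L\le\ell\le d$.

**Theorem 1.** *Let the domain $\Omega$ lie in a ball of radius $\rho\ge1$, let $\mu$ be a probability measure on $\Omega$, and let $M>\|f\|_{\mathscr B^s(\Omega)}$. For every $n\ge1$ there is $f_n=\sum_{j\le n}a_je_{\theta_j}$ with $\sum|a_j|(1+|\theta_j|)^s\le M$, in particular $f_n\in\Sigma_{n,M}$, such that*
$$
\|f-f_n\|_{m,p,\mu}\le C\rho^{t}\,G(\ell)\,M\,n^{-\frac12-\frac td}.
$$

Theorem 2 in Section 3 gives the matching lower bound on the unit ball for all $n\ge n_0$. The inequalities $dn^{1/d}\ge\log n$ and $G(u)\le u^{1-t}$ yield two special cases, the first of which answers Question 1.

**Corollary 1.** *Let $\rho=1$. For all $d\ge1$ and $n\ge2$:*

1. *if $m=0$ and $p=2$, the error is at most $CM\,n^{-1/2}(\log n)^{-s}$;*
2. *if $s\ge m+1$ and $p=\infty$, the error is at most $CM\,n^{-1/2-(s-m)/d}$.*

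The upper bound builds on several earlier ideas. Removing neurons by repeated partial colouring goes back to Matoušek [11] and was used for ReLU$^k$ networks by Siegel [16]. Obtaining colourings from Gaussian correlation is Gluskin's method [5], which DeVore and Temlyakov [4] applied to trigonometric sums. For fixed $d$, the logarithm in Theorem B can also be removed by their estimate and a dyadic decomposition; our contribution is the exact joint order. Polynomial projection is combined with sampling in [3], and leading kernel eigenfunctions serve as exact constraints in [6].

We prepare the proof with three lemmas. First observe that
$$
G(u)\asymp\begin{cases}u^{1-t},&1\le u\le\sqrt P,\\[2pt] u^{-t}\min\{p,\ d\log(2+u^2/d)\}^{1/2},&u\ge\sqrt P.\end{cases}\tag{1}
$$
Since $\log(2+A^2y)\le(1+3\log A)\log(2+y)$ for $A\ge1$ and $y\ge0$, the second expression is decreasing up to a constant factor. Hence
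$$
L^{-t}\le CG(\ell),\qquad G(u)\le CG(\ell)\quad\text{for all }u\ge L.\tag{2}
$$

**Lemma 1** (Reis and Rothvoss [13, Theorem 6]). *Let $K\subset\mathbb R^N$ be closed, symmetric and convex, with standard Gaussian measure at least $e^{-2N}$. Let $H$ be a subspace with $\dim H\ge N/2$. Then $CK\cap H\cap[-1,1]^N$, with $C$ absolute, contains a vector with at least $N/4$ coordinates equal to $\pm1$.*

We also use Royen's Gaussian correlation inequality [14]: the Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Dudley's bound, Gaussian concentration and the Sudakov–Fernique comparison can be found in [8].

In the next two lemmas, $B$ is the closed unit ball, $\mu$ is a probability measure on $B$, and $\eta=\binom{d+m}m\le(d+1)^m$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu;\mathbb C^\eta)$, and $\gamma_j$ for independent standard real Gaussians.

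**Lemma 2.** *Let $r_1,\dots,r_N:B\to\mathbb C^\eta$ be continuous, and let $Z=\sum\gamma_jr_j$.*

*(a) If $\sum|r_j(x)|^2\le\sigma^2$ on $B$, then $\mathbb E\|Z\|_p\le C\sigma\sqrt p$. If also $\sum|r_j(x)-r_j(x')|^2\le\sigma^2|x-x'|^2$, then $\mathbb E\|Z\|_p\le C\sigma\sqrt P$.*

*(b) If $r_j(x)=v_je^{i\omega_j\cdot x}$ with $|v_j|(1+|\omega_j|)\le1$, then $\mathbb E\|Z\|_p\le C\sqrt N$.*

*(c) Let $u\ge\sqrt P$ and $R=uN^{1/d}$. If $r_j(x)=v_je^{i\omega_j\cdot x}$ with $|v_j|\le\min\{1,R/|\omega_j|\}^t$, then*
$$\mathbb P\big(\|Z\|_p\le C\sqrt N\,u^tG(u)\big)\ge e^{-N}.$$

*Proof.* A centred Gaussian vector $X$ satisfies $(\mathbb E|X|^q)^{1/q}\le C\sqrt q\,(\mathbb E|X|^2)^{1/2}$ for $q\ge2$. With Fubini's theorem this gives the first part of (a). It also shows that $|Z(x)|$ has subgaussian increments.

Let $T\subset B$ lie in a ball of radius $1$ for some norm $\|\cdot\|_*$. Suppose that on $T$ we have $\mathbb E|Z(x)|^2\le\sigma^2$ and $\mathbb E|Z(x)-Z(x')|^2\le4\sigma^2\|x-x'\|_*^{2\vartheta}$, where $0<\vartheta\le1$. Dudley's bound and the volumetric covering estimate give
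$$
\mathbb E\sup_T|Z|\le C_\vartheta\,\sigma\sqrt d.\tag{3}
$$
Taking $T=B$ and $\vartheta=1$ completes (a).

(b) Consider the real process $\operatorname{Re}\langle Z(x),z\rangle$, indexed by $x\in B$ and $|z|\le1$. Its increments have variance at most
$$
2\sum|\langle v_j,z-z'\rangle|^2+2\sum|v_j|^2(\omega_j\cdot(x-x'))^2 .
$$
This is the increment variance of
$$\sqrt2\sum\big[\operatorname{Re}\langle(\gamma'_j+i\gamma''_j)v_j,z\rangle+\gamma'''_j|v_j|\,\omega_j\cdot x\big],$$
whose expected supremum is at most $4\sqrt N$. The Sudakov–Fernique comparison proves (b).

(c) Put $\kappa=d\log(2+u^2/d)$. By (1), $u^tG(u)\asymp\min\{p,\kappa\}^{1/2}$. If $p\le\kappa$, use (a) and Markov's inequality. Otherwise let
$$
\vartheta=\min\{t,1\},\quad \tilde\omega_j=\min\{1,R/|\omega_j|\}\,\omega_j,\quad 
A=I+\frac1N\sum\tilde\omega_j\tilde\omega_j^{T},\quad \|x\|_*^2=x^TAx .
$$
Then $|r_j(x)-r_j(x')|\le2|\tilde\omega_j\cdot(x-x')|^\vartheta$. By Jensen's inequality, $\mathbb E|Z(x)-Z(x')|^2\le4N\|x-x'\|_*^{2\vartheta}$.

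The unit ball of $\|\cdot\|_*$ lies in $B$, and $\operatorname{tr}A\le d+R^2$. Comparing volumes, we cover $B$ by
$$
N_1\le3^d\sqrt{\det A}\le3^d(1+R^2/d)^{d/2}\le Ne^{3\kappa}
$$
sets $T_i\subset B$, each contained in a $\|\cdot\|_*$-ball of radius $1$.

Each $\sup_{T_i}|Z|$ is a $\sqrt N$-Lipschitz seminorm of $(\gamma_j)$. By (3) and concentration, it exceeds $C\sqrt{N\kappa}$ with probability at most $e^{-4\kappa}$. The correlation inequality and $e^\kappa\ge2$ now give
$$
\mathbb P\big(\sup_B|Z|\le C\sqrt{N\kappa}\big)\ge(1-e^{-4\kappa})^{N_1}\ge\exp(-2Ne^{-\kappa})\ge e^{-N}.\qquad\square
$$

**Lemma 3.** *Let $n\ge8$, $N\ge n/2$ and $w\in\mathbb R^N$. For $j\le N$, let $g_j(x)=v_je^{i\omega_j\cdot x}$ with $v_j\in\mathbb C^\eta$ and $|v_j|\le(1+|\omega_j|)^{-t}$. There is $y\in[-1,1]^N$, orthogonal to $w$ and with at least $N/4$ coordinates equal to $\pm1$, such that*
$$
\Big\|\sum y_jg_j\Big\|_p\le C\Delta,\qquad \Delta:=G(\ell)N^{\frac12-\frac td}.
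$$

*Proof.* We first construct numbers $R_0\ge0$ and $u_0\ge L$, functions $r_j$ indexed by $I_0=\{j:|\omega_j|<R_0\}$, and a subspace $H_0\subset\mathbb R^N$ of codimension at most $N/4$. They will satisfy $\sum_{I_0}y_jg_j=\sum_{I_0}y_jr_j$ for $y\in H_0$, and
$$
1+R_0\ge c\,u_0N^{1/d},\qquad \mathbb E\Big\|\sum_{I_0}\gamma_jr_j\Big\|_p\le C\sqrt N\,(LN^{1/d})^{-t}.\tag{4}
$$
By (2), the last quantity is at most $C\Delta$.

**Case 1:** $N^{1/d}\ge2^{m+6}$. Take $k=\lceil2^{-m-6}dN^{1/d}\rceil\ge d$, $R_0=k/e^2$ and $u_0=d$. The polynomials of degree less than $k$ form a space of dimension
$$
\binom{k-1+d}d\le e^d\Big(1+\frac{k-1}d\Big)^d\le2^{-(m+3)d}N\le\frac N{8\eta}.
$$
Let $r_j$ be $g_j$ minus its Taylor polynomial of degree $k-1$ at $0$. The condition $\sum_{I_0}y_j(g_j-r_j)=0$ consists of at most $N/4$ real equations, which define $H_0$.

On $B$ we have $|r_j|\le R_0^k/k!\le e^{-k}$, and $r_j$ is $ke^{-k}$-Lipschitz. Lemma 2(a) bounds the expectation in (4) by $C\sqrt{Nd}\,ke^{-k}\le C\sqrt N\,k^{-t}$. This suffices because $L\le d$.

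**Case 2:** $N^{1/d}<2^{m+6}$ and $n\ge n_0$. Take $R_0=\frac1{10}\log(2N)\ge L/10$ and $u_0=L$. In the Hilbert space $\bigoplus_{k\ge0}(\mathbb C^d)^{\otimes k}$, put
$$
A_j=\Big(\frac{i^kR_0^{-k/2}\omega_j^{\otimes k}}{\sqrt{k!}}\Big)_k,\qquad X(x)=\Big(\frac{R_0^{k/2}x^{\otimes k}}{\sqrt{k!}}\Big)_k .
$$
Then $\langle A_j,X(x)\rangle=e^{i\omega_j\cdot x}$. For $j\in I_0$ and $x,x'\in B$,
$$
|A_j|^2\le e^{R_0},\qquad |X(x)|^2\le e^{R_0},\qquad |X(x)-X(x')|^2\le e^{3R_0}|x-x'|^2 ,
$$
where the last bound uses $|x^{\otimes k}-x'^{\otimes k}|\le k|x-x'|$.

The operator $\sum_{I_0}A_jA_j^*$ has trace at most $Ne^{R_0}$. Let $\Pi$ project onto its $\lfloor N/(8\eta)\rfloor$ leading eigenvectors. For every vector $Y$,
$$\sum_{I_0}|\langle(I-\Pi)A_j,Y\rangle|^2\le8\eta e^{R_0}|Y|^2 .$$
Set $r_j(x)=v_j\langle(I-\Pi)A_j,X(x)\rangle$, and define $H_0$ by $\sum_{I_0}y_j\,v_j\otimes\Pi A_j=0$. These are at most $N/4$ real equations.

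Lemma 2(a) applies with $\sigma^2=8\eta e^{4R_0}=8\eta(2N)^{2/5}$. Since $n\ge n_0$, we have $P\eta\le CN^{1/5}$, so the expectation is at most $CN^{3/10}$. This proves (4), because $LN^{1/d}\le C\log(2N)$.

**Case 3:** $N^{1/d}<2^{m+6}$ and $n<n_0$. Take $R_0=0$, $u_0=L=1$ and $H_0=\mathbb R^N$. Here $I_0$ is empty.

We turn to the remaining frequencies. If $u_0\ge\sqrt P$, let $I_1=\emptyset$. Otherwise we are in Case 2 or 3, so $N^{1/d}\le C$ and $\ell\le\sqrt P$, and we let $I_1=\{j:R_0\le|\omega_j|<\sqrt P\}$. For $j\in I_1$ we have $cL\le1+|\omega_j|\le2\sqrt P$, whence $|v_j|(1+|\omega_j|)\le C\ell^{1-t}$. By (1) and Lemma 2(b),
$$
\mathbb E\Big\|\sum_{I_1}\gamma_jg_j\Big\|_p\le C\Delta.
$$

Let $I_2$ contain all other indices, and put $u=\max\{u_0,\sqrt P\}$ and $R=uN^{1/d}$. For $j\in I_2$ we have $1+|\omega_j|\ge cR$, so $|v_j|\le CR^{-t}\min\{1,R/|\omega_j|\}^t$. By Lemma 2(c) and (2), with probability at least $e^{-N}$,
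$$
\Big\|\sum_{I_2}\gamma_jg_j\Big\|_p\le CG(u)N^{\frac12-\frac td}\le C\Delta .
$$

Let $K$ be the set of $y$ for which $\sum_{I_0}y_jr_j$, $\sum_{I_1}y_jg_j$ and $\sum_{I_2}y_jg_j$ all have norm at most $C\Delta$. By Markov's inequality and the correlation inequality, $K$ has Gaussian measure at least $\frac14e^{-N}\ge e^{-2N}$. The subspace $H_0\cap w^\perp$ has codimension at most $N/4+1\le N/2$. Lemma 1 supplies $y$. $\square$

## 2. The Proof of Theorem 1

After a translation, $\Omega\subset\rho B$. We use the inequality
$$
\sum_{|\alpha|\le m}|(2\pi\xi)^\alpha|^2\le(1+|2\pi\xi|^2)^m.\tag{5}
$$
If $n<8$, then $L=1$, and $f_n=0$ works by (2) and (5). Assume $n\ge8$.

Choose an extension with $\int(1+|\xi|)^s|\hat f_e|<M$. Truncate the Fourier inversion integral, divide the remaining frequencies into small cells, and replace each cell by one frequency. This approximates $f_e$ arbitrarily well in $C^m(\rho B)$ by finite sums $\sum a_je_{\theta_j}$ with $\sum|a_j|(1+|\theta_j|)^s\le M$. It therefore suffices to treat such a sum.

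Put $w_j=|a_j|(1+|\theta_j|)^s/M$, so that $\sum w_j\le1$, and put $\omega_j=2\pi\rho\theta_j$. By (5), the vector of derivatives of $a_je_{\theta_j}$ of order at most $m$, evaluated at $\rho x$, has the form
$$
(2\pi)^sM\rho^t\,w_jg_j(x),\qquad g_j(x)=v_je^{i\omega_j\cdot x},\quad |v_j|\le(1+|\omega_j|)^{-t}.
$$

Suppose that $J>n$ coefficients are nonzero, and let $N=\lceil J/2\rceil$. Each of the $N$ smallest nonzero weights is at most $1/N$. Apply Lemma 3 to the corresponding functions $Nw_jg_j$, the vector of these weights, and the image of $\mu$ under $x\mapsto x/\rho$. Replacing $y$ by $-y$ if necessary, we may assume that at least $N/8$ coordinates equal $-1$.

Replace each of these $N$ coefficients $a_j$ by $(1+y_j)a_j$. Since $1+y_j\ge0$ and $\sum y_jw_j=0$, the quantity $\sum|a_j|(1+|\theta_j|)^s$ is unchanged. At most $15J/16$ coefficients remain nonzero. In the norm $\|\cdot\|_{m,p,\mu}$, the sum has changed by at most
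$$
CM\rho^t\Delta/N\le CM\rho^tG(\ell)\,J^{-\frac12-\frac td}.
$$

Repeat until at most $n$ terms remain. The values of $J$ at which a step is made all exceed $n$, and they decrease geometrically. The total error is therefore at most
$$
CM\rho^tG(\ell)\,n^{-\frac12-\frac td}\sum_{i\ge0}(15/16)^{i/2},
$$
which is the asserted bound. $\square$

## 3. Lower Bounds for Shallow Networks with Unrestricted Weights

Entropy arguments usually require a bound on the coefficients and lose factors depending on $d$. The next theorem has neither limitation.

**Theorem 2.** *Let $\Omega$ be the open unit ball and let $n\ge n_0$. There are a probability measure $\mu$ on $\Omega$ and a function $f$ with $\|f\|_{\mathscr B^s(\Omega)}\le1$ such that*
$$
\inf_{f_n\in\Sigma_n}\|f-f_n\|_{m,p,\mu}\ge c\,G(\ell)\,n^{-\frac12-\frac td}.
$$

On the unit ball, define
$$
E(n,d,p)=\sup_\mu\ \sup_{\|f\|_{\mathscr B^s}\le1}\ \inf_{f_n\in\Sigma_n}\|f-f_n\|_{m,p,\mu}.
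$$
Theorems 1 and 2 answer Question 2 as follows.

**Corollary 2.** *For $n\ge n_0$ we have $E(n,d,p)\asymp G(\ell)\,n^{-1/2-t/d}$, and the same holds with $\Sigma_{n,2}$ in place of $\Sigma_n$. If $m=0$, then for all $n\ge2$ and $d\ge1$,*
$$
E(n,d,2)\asymp\min\{d,\log n\}^{-s}\,n^{-\frac12-\frac sd}.
$$
*For every $m$ and $n\ge(2d^{m+1})^5$,*
$$
E(n,d,\infty)\asymp
\begin{cases}
n^{-1/2}\max\{(\log n)^{1-t},\ d^{(1-t)/2}\},&\log n\le\sqrt d,\\[3pt]
n^{-1/2}(\log n)^{-t}\sqrt{d\log\big(1+(\log n)^2/d\big)},&\sqrt d\le\log n\le d,\\[3pt]
n^{-1/2-t/d}\,d^{-t}\sqrt{d\log(1+d)},&\log n\ge d.
\end{cases}
$$

In the $L^2$ statement $n_0\le1024$, and smaller $n$ are covered by Theorem 1 and the monotonicity of $E$ in $n$.

The proof of Theorem 2 joins two classical devices: Riesz products, as in the theory of Sidon sets [15], and Kronecker's observation that exponential sums define operators of finite rank. The rank bound takes the place of a bound on the coefficients.

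## 4. The Proof of Theorem 2

Until the last step, all constants are absolute. Let
$$
N=8n,\qquad D=\min\{p,\ d\log(1+\ell^2/d)\},\qquad \lambda=c_0D,
$$
where $c_0>0$ is small. Since $\ell\le d$, we have $D^4\le CP^5\le Cn$. We may therefore assume
$$
\lambda\le p,\qquad\lambda\le\ell^2,\qquad\lambda^4\le N,\qquad 48\lambda\le d\log(1+d).\tag{6}
$$
Write $\mathbb T=\mathbb R/\mathbb Z$, and $\hat\nu=\sum_k\nu(k)e_k$ for a probability measure $\nu$ on an integer lattice. Let $C_1$ be a sufficiently large constant. The argument is divided into five claims.

**Claim 1.** *There are integers $a\ge\ell$ and $b\ge0$ with $a+b\le d$, and a probability measure $\nu=\nu'\times\nu''$ on $\mathbb Z^a\times\mathbb Z^b$, with the following properties. The factor $\nu'$ is uniform on $\{1,\dots,q\}^a$, where $q=\lceil C_1N^{1/a}\rceil$. Every $(k',k'')$ in the support of $\nu$ satisfies*
$$
\sqrt a\,|k'|+\sqrt b\,|k''|\le C\ell n^{1/d}.\tag{7}
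$$
*The function $Y=12\lambda|\hat\nu|$ satisfies $\int_{\mathbb T^{a+b}}Y^4e^Y\le1/N$.*

*Proof.* Suppose first that $\ell\ge d/8$. Take $a=d$ and $b=0$. Then (7) holds, and
$$|\hat\nu(x)|=\prod_i|\mathcal D(x_i)|,\qquad \mathcal D(y)=\frac{\sin\pi qy}{q\sin\pi y}.$$
We have $|\mathcal D(y)|\le e^{-cq^2y^2}$ for $|y|\le1/q$, and $|\mathcal D(y)|\le(2q|y|)^{-1}$ for $1/q\le|y|\le1/2$. Hence
$$
\int|\hat\nu|^r\le\Big(\frac C{q\sqrt r}\Big)^d\qquad(r\ge2).
$$
By (6), $Y\le\frac d4\log(1+d)\,|\hat\nu|$. On $\{Y\le d\}$ we thus have $Y^4e^Y\le C^d|\hat\nu|^2$, which contributes at most $C^dq^{-d}$.

Markov's inequality with $r=2+\sqrt d$ bounds the measure of $\{Y>d\}$ by
$$
(\log(1+d))^r\Big(\frac C{q\sqrt r}\Big)^d\le C^dq^{-d}(1+d)^{-d/4}.
$$
On that set $Y^4e^Y\le C^d(1+d)^{d/4}$. The whole integral is therefore at most $C^dq^{-d}$, with $C$ independent of $C_1$. This is at most $1/N$ when $C_1$ is large.

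Suppose now that $\ell<d/8$. Then $\log n=L\le\ell$. Take $a=\lceil\ell\rceil\le d/4$, so that $q\le C$. Let $b_0=\lfloor\min\{d/4,\ell^2\}\rfloor$ and $b=2b_0$. With $\mathbf e_l$ the coordinate vectors of $\mathbb Z^{b_0}$, set
$$
S=\{3^i\mathbf e_l:\ 1\le l\le b_0,\ i\ge0,\ 3^i\le\ell/\sqrt{b_0}\}.
$$
Considering $\ell^2\le d$ and $\ell^2>d$ separately gives $|S|\ge c\,d\log(1+\ell^2/d)$. Thus $48\lambda\le|S|$ when $c_0$ is small.

Let $\nu''$ be uniform on $(S\cup-S)^2$. Then (7) holds, and
$$\hat\nu''(z,\tilde z)=\phi(z)\phi(\tilde z),\qquad \phi(z)=\frac1{|S|}\sum_{k\in S}\cos2\pi k\cdot z.$$
No nontrivial combination of elements of $S$ with coefficients $0,\pm1$ vanishes. As in Rudin's argument [15], the inequality $e^{v\cos y}\le\cosh v+\sinh v\cos y$ therefore gives $\int e^{v\phi}\le e^{v^2/(2|S|)}$ for all real $v$. Averaging over $v=\gamma\sqrt{|S|/2}$, with $\gamma$ standard Gaussian, yields $\int e^{|S|\phi^2/4}\le\sqrt2$. Since $y^4\le24e^y$ for $y\ge0$,
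$$
\int Y^4e^Y\le24\int|\hat\nu'|^2\int e^{24\lambda|\hat\nu''|}\le24q^{-a}\Big(\int e^{12\lambda\phi^2}\Big)^2\le48q^{-a}\le\frac1N.\qquad\square
$$

For $\omega\in\mathbb Z^a$, let $\beta(\omega)=\prod_i\max\{1,|\omega_i|\}^{-1}$, and put $\mathcal N=\{\omega:\beta(\omega)\ge112^{-2a}\}$. Since $\sum_\omega\beta(\omega)^{3/2}\le7^a$,
$$
0\in\mathcal N,\qquad|\mathcal N|\le(7\cdot112^3)^a,\qquad\sum_{\omega\notin\mathcal N}\beta(\omega)^2\le16^{-a}.\tag{8}
$$

**Claim 2.** *The support of $\nu$ contains points $\xi_j=(\xi_j',\xi_j'')$, $1\le j\le N$, such that $\xi_i'-\xi_j'\notin\mathcal N$ for $i\ne j$ and $\|Q\|_{L^2(\mathbb T^{a+b})}^2\le C/N$. Here*
$$
Q=\sum_{|J|\ge2}(3\lambda/N)^{|J|}c_J,\qquad c_J(x)=\prod_{j\in J}\cos2\pi\xi_j\cdot x .
$$

*Proof.* Draw $2N$ independent points from $\nu$ and form $Q$ with all of them. Suppose that $J\cap J'$ has $i$ elements and that the symmetric difference of $J$ and $J'$ has $k$ elements. Then $|\mathbb E\,c_J(x)c_{J'}(x)|\le|\hat\nu(x)|^k$, and there are at most $(2N)^i(4N)^k/(i!\,k!)$ such pairs. With $A=18\lambda^2/N\le18N^{-1/2}$, we obtain
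$$
\mathbb E\,Q^2\le\sum_{2i+k\ge4}\frac{A^iY^k}{i!\,k!}\le(A^2+AY^2+Y^4)e^{A+Y}\le C(N^{-1}+Y^4e^Y).
$$
By Claim 1, $\mathbb E\|Q\|_2^2\le C/N$.

Call an index $i$ bad if $\xi_i'-\xi_j'\in\mathcal N$ for some $j\ne i$. By (8), the expected number of bad indices is at most $4N^2|\mathcal N|q^{-a}\le N/4$ when $C_1$ is large. By Markov's inequality, some sample has at most $N$ bad indices and $\|Q\|_2^2\le C/N$. Keep $N$ good indices. Deleting points cannot increase $\|Q\|_2$, because every $c_J$ has nonnegative Fourier coefficients. $\square$

Fix these points. On $[-1,1]^{a+b}$, let $\mu_1$ have density $\prod_i(1-|u_i|)$, and let $\mu_2$ have density $2^{-a}\prod_{i>a}(1-|u_i|)$. Put $\mu_0=(\mu_1+\mu_2)/2$. A $\mathbb Z^{a+b}$-periodic function has the same integral against $\mu_1$ as over the torus.

For continuous $h$, let $T_h$ be the operator on $L^2([0,1]^{a+b})$ with kernel $h(x-y)$. Then
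$$
\|T_h\|_{HS}=\|h\|_{L^2(\mu_1)},\qquad \tilde h(k):=\langle T_he_k,e_k\rangle=\int h\,\overline{e_k}\,d\mu_1\quad(k\in\mathbb Z^{a+b}).
$$
In Claims 3–5, $\Sigma_r$ denotes exponential sums in $a+b$ variables.

**Claim 3.** *If $h\in\Sigma_r$, then*
$$
\|\tilde h\|_{\ell^{4/3}}\le r^{1/4}\|h\|_{L^2(\mu_1)},\qquad
\sum_{i\ne j}|\langle T_he_{\xi_i},e_{\xi_j}\rangle|^2\le4^{-a}\|h\|_{L^2(\mu_2)}^2 .
$$

*Proof.* The operator $T_h$ has rank at most $r$. The sum $\|\tilde h\|_{\ell^1}$ is bounded by its trace norm, hence by $\sqrt r\,\|T_h\|_{HS}$. Also $\|\tilde h\|_{\ell^2}\le\|T_h\|_{HS}$. Hölder's inequality gives the first estimate.

For the second, assume first that $b=0$. Substituting $u=x-y$ gives
$$
\langle T_he_k,e_{k-\omega}\rangle=\int_{[-1,1]^a}h(u)W_\omega(u)\overline{e_k(u)}\,du,\qquad W_\omega(u)=\int_{[0,1]^a\cap(u+[0,1]^a)}e_\omega(x)\,dx,
$$
and $|W_\omega|\le\beta(\omega)$. By Bessel's inequality on each of the $2^a$ unit cubes and the Cauchy–Schwarz inequality,
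$$
\sum_k|\langle T_he_k,e_{k-\omega}\rangle|^2\le4^a\beta(\omega)^2\|h\|^2_{L^2(\mu_2)}.
$$
Sum over $\omega\notin\mathcal N$ and use (8).

If $b>0$, the Cauchy–Schwarz inequality gives
$$
|\langle T_he_{\xi_i},e_{\xi_j}\rangle|^2\le\iint_{[0,1]^{2b}}|\langle T_{h(\cdot,\,x''-y'')}e_{\xi_i'},e_{\xi_j'}\rangle|^2\,dx''dy''.
$$
The $\xi_j'$ are distinct, so the estimate just proved applies under the integral. $\square$

**Claim 4.** *Let $\varepsilon$ be uniform on $\{\pm1\}^N$. There is a function $X(\varepsilon)$ with $\mathbb EX\le C$ such that every real-valued $h\in\Sigma_{4N}$ satisfies*
$$
\Big|\sum_j\varepsilon_j\operatorname{Re}\tilde h(\xi_j)\Big|\le X(\varepsilon)\sqrt{N/\lambda}\,\|h\|_{L^p(\mu_0)} .
$$

*Proof.* Let $\tau=\sqrt{\lambda/N}\le1$, and consider the nonnegative Riesz product
$$
\mathcal R_\varepsilon=\prod_j(1+\tau\varepsilon_j\cos2\pi\xi_j\cdot x)=1+\tau\sum_j\varepsilon_j\cos2\pi\xi_j\cdot x+V_\varepsilon .
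$$
At every point, $\mathbb E\mathcal R_\varepsilon=1$ and $\mathbb E\mathcal R_\varepsilon^2\le e^\lambda$. Let $p'$ be the exponent conjugate to $p$. Interpolation between $L^1$ and $L^2$ on the product space, together with (6), gives
$$\mathbb E\|\mathcal R_\varepsilon\|_{L^{p'}(\mu_1)}\le e^{\lambda/p}\le e.$$

Bonami's inequality [2] states that $\mathbb E|\sum_J\alpha_J\prod_{j\in J}\varepsilon_j|^4\le(\sum_J3^{|J|}\alpha_J^2)^2$ for real $\alpha_J$. Since $0\le\hat c_J(k)\le1$, it gives
$$
\mathbb E|\hat V_\varepsilon(k)|^4\le\Big(\sum_{|J|\ge2}(3\tau^2)^{|J|}\hat c_J(k)^2\Big)^2\le\hat Q(k)^2 .
$$
Hence $\mathbb E\|\hat V_\varepsilon\|_{\ell^4}\le CN^{-1/4}$ by Claim 2.

Integrate the expansion of $\mathcal R_\varepsilon$ against $h\,d\mu_1$. Hölder's inequality and Claim 3 yield
$$
\tau\Big|\sum_j\varepsilon_j\operatorname{Re}\tilde h(\xi_j)\Big|\le\Big(\|\mathcal R_\varepsilon\|_{L^{p'}(\mu_1)}+1+(4N)^{1/4}\|\hat V_\varepsilon\|_{\ell^4}\Big)\|h\|_{L^p(\mu_1)} .
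$$
Since $\mu_1\le2\mu_0$, we may take $X$ to be twice the bracket. $\square$

**Claim 5.** *For some $\varepsilon$, the function $F_\varepsilon=2\sum_j\varepsilon_j\cos2\pi\xi_j\cdot x$ satisfies*
$$\inf_{g\in\Sigma_n}\|F_\varepsilon-g\|_{L^p(\mu_0)}\ge c\sqrt{\lambda N}.$$

*Proof.* Suppose that each $F_\varepsilon$ lies within $\delta\sqrt{\lambda N}$ of some $g_\varepsilon\in\Sigma_n$. We show that $\delta\ge c$. The real function $h_\varepsilon=F_\varepsilon-\operatorname{Re}g_\varepsilon$ belongs to $\Sigma_{4N}$ and has norm at most $\delta\sqrt{\lambda N}$.

Compress the operators to the span of the $e_{\xi_j}$. The frequencies $\pm\xi_j$ are all distinct, because the $\xi_j'$ are distinct and have positive coordinates. Thus $T_{F_\varepsilon}$ becomes $\operatorname{diag}(\varepsilon_j)$. It follows that $\operatorname{diag}(\varepsilon_j-\tilde h_\varepsilon(\xi_j))$ is the sum of two matrices:

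- the compression of $T_{\operatorname{Re}g_\varepsilon}$, which has rank at most $2n=N/4$;
- the off-diagonal part of the compression of $T_{h_\varepsilon}$.

By Claim 3 and $\sqrt\lambda\le\ell\le a$, the second matrix has Hilbert–Schmidt norm at most $2^{-a}\sqrt2\,\delta\sqrt{\lambda N}\le\delta\sqrt N$. By the Eckart–Young theorem and the Cauchy–Schwarz inequality, after omitting $N/4$ indices we have
$$\sum|\varepsilon_j-\tilde h_\varepsilon(\xi_j)|\le\delta N.$$

Let $\chi(y)=\max\{-1,\min\{1,y\}\}$. Each omitted index contributes at least $-1$ to the next sum, so
$$
\sum_{j=1}^N\varepsilon_j\,\chi(\operatorname{Re}\tilde h_\varepsilon(\xi_j))\ge(\tfrac12-\delta)N\qquad\text{for every }\varepsilon.
$$
The contraction principle [8, Theorem 4.12] states that applying a $1$-Lipschitz function vanishing at $0$ to each coordinate increases $\mathbb E\sup_y|\sum\varepsilon_jy_j|$ by a factor of at most $2$. With Claim 4, we get
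$$
(\tfrac12-\delta)N\le\mathbb E\max_{\varepsilon'}\Big|\sum_j\varepsilon_j\chi(\operatorname{Re}\tilde h_{\varepsilon'}(\xi_j))\Big|
\le2\,\mathbb E\max_{\varepsilon'}\Big|\sum_j\varepsilon_j\operatorname{Re}\tilde h_{\varepsilon'}(\xi_j)\Big|\le C\delta N .
$$
Therefore $\delta\ge c$. $\square$

It remains to move the example into $\Omega$. Let $\mu$ be the image of $\mu_0$ under
$$
(u',u'')\mapsto\Big(\frac{u'}{2\sqrt a},\frac{u''}{2\sqrt b},0\Big)\in\Omega,
$$
where the middle block is absent if $b=0$. Elements of $\Sigma_n$ pull back to exponential sums with $n$ terms. In the new variables, $F_\varepsilon/(2N)$ becomes $F=\sum_\zeta\alpha_\zeta e_\zeta$ with $\sum|\alpha_\zeta|=1$. By (7), its frequencies satisfy $|\zeta|\le R:=C\ell n^{1/d}$, where $R\ge1$. Claim 5 gives
$$
\inf_{g\in\Sigma_n}\|F-g\|_{L^p(\mu)}\ge c\sqrt{D/n}.\tag{9}
$$

Define
$$
f=\sum_\zeta\alpha_\zeta\,\big(2\pi i(\zeta_1+2R)\big)^{-m}e_{\zeta+2R\mathbf e_1}.
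$$
Then $e_{-2R\mathbf e_1}\partial_1^mf=F$, while $e_{-2R\mathbf e_1}\partial_1^mf_n\in\Sigma_n$ for every $f_n\in\Sigma_n$. By (9),
$$\|f-f_n\|_{m,p,\mu}\ge c\sqrt{D/n}.$$

Finally we bound the Barron norm of $f$ without losing a factor depending on $d$. Choose $\varphi_1,\varphi_2\in C_c^\infty$ close in $L^2$ to $|B|^{-1}1_B$ and $1_B$ respectively, with $\operatorname{supp}\varphi_1\subset B$, $\int\varphi_1=1$, and $\varphi_2=1$ near $B$. Their convolution equals $1$ near the origin, and its Fourier transform has $L^1$ norm at most $\|\varphi_1\|_2\|\varphi_2\|_2\le2$.

A sufficiently large dilate $\varphi$ of this convolution equals $1$ on $\Omega$ and satisfies $\int(1+|\xi|)^s|\hat\varphi|\le3$. Using the extension $\varphi f$, we find
$$
\|f\|_{\mathscr B^s(\Omega)}\le3(1+3R)^s(2\pi R)^{-m}\le C\ell^tn^{t/d}.
$$
Since $\ell^{-t}\sqrt D=G(\ell)$, normalizing $f$ proves Theorem 2. $\square$

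**Remark 1.** For the unit cube, take $\rho=\sqrt d$ in Theorem 1. When $p=2$ and $n\ge\max\{n_0,e^d\}$, this gives
$$\|f-f_n\|_{H^m}\le C\,d^{-t/2}M\,n^{-1/2-t/d}.$$
In this range the exponential constant behind Theorem A is replaced by one that tends to zero with $d$.

**Remark 2.** For general $m$, the logarithmic gain requires some lower bound on the width. Take $m=2$, $d=2n$, $\mu=\delta_0$ and $f=d^{-1}\sum_i\cos2\pi x_i$, whose Barron norm is at most $3\cdot2^s$. Its Hessian at $0$ is $-4\pi^2I/d$, whereas the Hessian of any $f_n\in\Sigma_n$ has rank at most $n$. The error is therefore at least $cn^{-1/2}$.

## 5. Conclusion

For exponential networks on the unit ball, the worst-case error on $\mathscr B^s$ has order $G(\ell)\,n^{-1/2-(s-m)/d}$, uniformly in $d\ge1$, $2\le p\le\infty$ and $n\ge n_0$. Unbounded weights do not improve this order. Smoothness already helps at polynomial width, where it contributes the factor $(\log n)^{-s}$ in $L^2$. In the uniform norm, a dimension-free constant is possible exactly when $s-m\ge1$.

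We have not optimized $n_0$, and apart from the case $m=0$, $p=2$ we do not determine the order for $n<n_0$. The range $p<2$ is not treated. For finite $p$, sharpness refers to the worst probability measure on the ball, and a particular measure may allow a smaller error.
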